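# Minimax observability of linear time-varying differential-algebraic equations is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuk's Generalized Kalman Duality (GKD) describes the directions in which the state of a linear Differential-Algebraic Equation (DAE) can be estimated with finite worst-case error. For constant coefficients this description reduces to linear algebra. We show that it cannot be made effective for time-varying coefficients. Let the coefficients be combinations of $1$, $t$, $t\cos(\pi/t)$ and $t\sin(\pi/t)$ on $[0,1]$, with matrices over $\mathbb Q(\pi)$. Then finiteness of the minimax error is $\Sigma^0_2$-complete, already in one fixed (large) dimension, so it cannot be decided even with a halting oracle. If the error is promised to be finite, no algorithm bounds it, and none finds a Tikhonov parameter that gives the minimax estimate with relative error $1/2$. For combinations of $1$, $t$, $\cos t$ and $\sin t$ over the same field, it is undecidable whether all directions are observable at some horizon. The proofs make the adjoint DAE carry out an exact discrete computation at the instants where impulse observability fails.

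## 1 Introduction

This paper examines the algorithmic limits of minimax state estimation for a linear DAE with noisy observations,

$$\frac{d(Fx)}{dt}=C(t)x+f,\quad Fx(0)=x_0,\qquad y=H(t)x+\eta. \tag{1}$$

Here $F$ is a constant $m\times n$ matrix, $C$ and $H$ are continuous, and $x_0,f,\eta$ are uncertain but bounded in energy. Some components of $x$ may be unbounded unknown inputs, so $\langle\ell,Fx(T)\rangle$ need not have an estimate with finite worst-case error. The directions $\ell$ that have one form the minimax observable subspace $\mathcal L(T)$.

Zhuk (2010) proved the GKD principle: $\ell\in\mathcal L(T)$ if and only if an adjoint DAE has a square-integrable solution. He also showed that Tikhonov regularization then gives estimates $\hat u_\varepsilon$ converging to the minimax estimate $\hat u$, and he remarked that the Kronecker form makes $\mathcal L(T)$ explicit for constant coefficients. For time-varying coefficients one would like a test for $\ell\in\mathcal L(T)$, a bound on the error, and a rule for choosing $\varepsilon$. We show that no algorithm provides any of the three, even for a small explicit class of coefficients.

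Effective results are known under structural assumptions. Zhuk and Petreczky (2017) give an algorithm that tests $\ell\in\mathcal L(T)$ and constructs the minimax observer for constant coefficients. Campbell and Terrell (1991) give rank tests for the observability of smooth solvable DAEs, and Ilchmann and Mehrmann (2005) treat analytic coefficients outside a discrete set of times. On the negative side, Boche et al. (2026) show that singular DAEs with constant coefficients admit non-computable solutions. Undecidable problems are also known for elementary functions (Richardson, 1968), algebraic differential equations (Denef and Lipshitz, 1989), and nonlinear and switched control systems (Blondel and Tsitsiklis, 2000). We know of no earlier undecidability result for the observability of a single linear DAE, with no switching signal or unknown parameter to quantify over.

Our main contribution concerns $T=1$ and coefficients of the form

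$$H_0+tH_1+t\cos(\pi/t)H_2+t\sin(\pi/t)H_3, \tag{2}$$

with constant matrices over $\mathbb Q(\pi)$. We construct one family of such systems, affine in an integer $e$, whose minimax error is finite exactly when the $e$-th program enumerates a finite set (Theorem 6). The pointwise condition of impulse observability does not distinguish its members: it fails at the same explicit instants for every $e$. This lower bound matches the quantifier complexity of the problem (Corollary 8). For the entire functions $1,t,\cos t,\sin t$ we prove that the existence of a horizon with $\mathcal L(T)=\mathbb R^m$ is undecidable, and that the first such horizon has no computable bound (Theorem 9). It does have one for periodic or polynomial coefficients (Proposition 10).

Three ingredients come from elsewhere. Single-fold exponential Diophantine representations, and their use to produce non-effective bounds, are due to Matiyasevich (1974). Encoding polynomials in counters by matrix products is classical; see Bell et al. (2008). Enumerating integer tuples by magnified fractional parts follows an idea used by Adamczewski and Konieczny (2022). The new step is to make a linear DAE store values, test exact equalities and branch on the results.

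Section 2 states the problem. Subsection 2.1 develops the simulation, and Subsections 2.2 and 2.3 treat the fixed and the free horizon. Section 3 concludes, and two technical proofs are given in the Appendix.

*Notation:* $\mathbb N=\{0,1,\dots\}$; the prime denotes transposition; $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the $\mathbb L_2$-norm; $|\nu|_1=\sum_i|\nu_i|$; $\{a\}$ is the fractional part of a real $a$; $W_e\subset\mathbb N$ is the $e$-th recursively enumerable set. A property is $\Sigma^0_2$ if it has the form $\exists\forall$ followed by a decidable predicate.

## 2 Minimax observability of DAE

Consider (1) on $[0,T]$. A solution is a function $x\in\mathbb L_2$ with $Fx$ absolutely continuous. The noise $\eta$ is random, and

$$|x_0|^2+\|f\|^2\le1,\qquad \mathbb E\eta=0,\qquad \mathbb E\|\eta\|^2\le1 .$$

This is the setting of Zhuk (2010) with identity weights. The weights do not affect which errors are finite.

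**Definition 1.** For $u\in\mathbb L_2$ put $u(y)=\int_0^T\langle u,y\rangle dt$ and

$$\sigma(T,\ell,u)=\sup\mathbb E\,[\langle\ell,Fx(T)\rangle-u(y)]^2,$$

where the supremum is over all admissible $x_0,f,\eta$ and all solutions $x$. The minimax error is $\hat\sigma(T,\ell)=\inf_u\sigma(T,\ell,u)$, a minimizer is denoted by $\hat u$, and $\mathcal L(T)=\{\ell:\hat\sigma(T,\ell)<\infty\}$.

GKD states that $\ell\in\mathcal L(T)$ if and only if

$$\frac{d(F'z)}{dt}=-C'z+H'u,\qquad F'z(T)=F'\ell \tag{3}$$

holds for some $z,u\in\mathbb L_2$. We call (1) *impulse observable at* $t$ if $Fx=0$, $C(t)x\in\operatorname{im}F$ and $H(t)x=0$ imply $x=0$.

### 2.1 Computing with the adjoint DAE

All our examples have the state $x=(\xi,v,w)$ and the form

$$\dot\xi=v+f,\qquad y=G'\xi+D'v+K'w+\eta. \tag{4}$$

Thus $F=[I,0,0]$, $C=[0,I,0]$ and $H=[G',D',K']$. The matrix $[D',K']$ will be square, and impulse observability means that it is invertible. For (4), duality has a short direct proof.

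**Lemma 2.** *For system (4), $\sigma(T,\ell,u)\ge\|u\|^2$. This error is finite if and only if some absolutely continuous $z$ with $z(T)=\ell$ satisfies*

$$z=Du,\qquad \dot z=Gu,\qquad Ku=0\quad\text{a.e.} \tag{5}$$

**Proof.** For the inequality take $x=0$ and $\eta=\pm u/\|u\|$ with equal probabilities. Next put $z(t)=\ell-\int_t^TGu$. Integration by parts shows that $\langle\ell,\xi(T)\rangle-u(y)$ equals

$$\langle z(0),x_0\rangle+\int_0^T\big(\langle z,f\rangle-\langle u,\eta\rangle+\langle z-Du,v\rangle-\langle Ku,w\rangle\big)dt .$$

The terms with $x_0,f,\eta$ are bounded in mean square, whereas $v,w\in\mathbb L_2$ are arbitrary. ∎

We now program (5). In this subsection time is denoted by $s\ge0$, and all coefficients lie in the ring

$$\mathcal A=\mathbb Q(\pi)[e,s,\cos s,\sin s],$$

where $e$ is a constant parameter.

A *network* consists of finitely many registers and constraints.

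- A *register* is a vector $\zeta_i$ with a nonzero *clock* $\kappa_i\in\mathcal A$ and an equation $\gamma_i\dot\zeta_i=A_i\zeta_i$, where $\inf_{s\ge0}\gamma_i>0$. It is *constant* if $\gamma_i=1$ and $A_i=0$.
- A *constraint* is a row $\Lambda$, acting on the vector $\zeta$ of all registers, together with a *trigger* $g\in\mathcal A$. The zeros of $g$ must be simple and must not be zeros of any clock.

In a *trajectory*, each register solves its equation between the zeros of its clock and may jump arbitrarily at those zeros. In addition, $\Lambda\zeta=0$ at every zero of the corresponding trigger. Put $\Delta=\operatorname{diag}(\kappa_i\gamma_iI)$.

**Lemma 3.** *For every network there are $D,G,K$ over $\mathcal A$ with the following properties. On any compact interval, the solutions of (5) with $u\in\mathbb L_2$ are exactly*

$$z=\Delta\zeta,\qquad u=(\zeta,\mu),$$

*where $\zeta$ is a trajectory and $\mu$ has one component $\Lambda\zeta/g$ for each constraint. The matrix $[D',K']$ is square and is singular exactly at the zeros of the clocks and triggers.*

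**Proof.** Define

$$Du=\Delta\zeta,\qquad Gu=\big(\dot\Delta+\operatorname{diag}(\kappa_iA_i)\big)\zeta,$$

and let $Ku$ have the components $\Lambda\zeta-g\mu$. Then $[D',K']$ is block triangular with determinant $\pm\det\Delta\prod g$.

Where $\kappa_i\neq0$, the first two equations of (5) say that $\zeta_i=z_i/(\kappa_i\gamma_i)$ solves the register equation. Conversely, if $\zeta_i$ solves this equation between the zeros of $\kappa_i$, then $\kappa_i\gamma_i\zeta_i$ is continuous and piecewise smooth, whatever the jumps are. Finally, $\Lambda\zeta$ is smooth near a zero of $g$. Hence $\Lambda\zeta/g$ is square-integrable there, even on one side, if and only if $\Lambda\zeta$ vanishes at that zero. ∎

**Example.** Take $\xi,v\in\mathbb R^2$, $w\in\mathbb R$, and observe

$$\theta\xi_2+v_1,\qquad -\theta\xi_1+v_2+w,\qquad s(1-s)w$$

with noise. This corresponds to one register that rotates with speed $\theta$, and to the constraint $\zeta_2=0$ at $s=0$ and $s=1$. For $T>1$ the trajectories are $\lambda(\cos\theta s,\sin\theta s)$ with $\lambda\sin\theta=0$. Thus $\mathcal L(T)$ is a line if $\theta\in\pi\mathbb Z$ and is $\{0\}$ otherwise. Lemma 4 performs such an exact test in every period.

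*Linearization.* The dependence on $e,s,\cos s,\sin s$ can be made affine. Suppose $D,G,K$ have degree at most $d_1$ in these generators. Put $u_1=u$ and introduce an unknown $u_\omega$ for each nonconstant monomial $\omega$ of degree at most $d_1$. Choose one factorization $\omega=a\omega_0$ with $a$ a generator, and append the equation

$$u_\omega-a\,u_{\omega_0}=0 \tag{6}$$

to $Ku=0$. Then $u_\omega=\omega u$, and the original equations have constant coefficients in the enlarged unknown. Now $D$ and $G$ are constant and $K$ is affine in the generators. The matrix $[D',K']$ remains square and is singular at the same times.

Our clocks and triggers are built from

$$\phi_r(s)=\cos s+r\sin s,\qquad r\in\{-2,-1,1,2,3,4\}.$$

In the $k$-th cycle $((k-1)\pi,k\pi)$, $k\ge1$, the function $\phi_r$ has exactly one zero. It is simple and equals

$$s_{k,r}=(k-\tfrac12)\pi+\arctan r .$$

Let $S$ be the set of all these zeros.

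A *gate* is a network with all clocks equal to $\phi_{-2}\phi_4$, all triggers equal to $\phi_{-1}$ or $\phi_1$, and a distinguished row. Its trajectories split into independent pieces. The $k$-th active piece lives on $(s_{k,-2},s_{k,4})$, and its *output* is the value of the distinguished row at $s_{k,1}$. The remaining, idle, pieces are unconstrained.

A gate *closes on* $P\subset\{1,2,\dots\}$ if:

- for $k\in P$, every $k$-th active piece has output $0$;
- for $k\notin P$, some $k$-th active piece has output $1$ and sup-norm bounded by a fixed polynomial in $k$.

We call $P$ *testable* if one gate closes on $P$ and another closes on its complement.

**Lemma 4.** *The sets $\{1\}$ and $\{hq^N:q=1,2,\dots\}$, with integers $h,N\ge1$, are testable.*

**Proof.** We construct pieces parametrized by a real constant register $\rho$, of norm $O(k|\rho|)$, and a row whose value at $s_{k,1}$ is $\Gamma_k\rho$. We shall have $\Gamma_k=0$ exactly for $k\in P$, and $1/|\Gamma_k|$ polynomially bounded otherwise. With this row as output, the gate closes on $P$. If the row is instead imposed as a constraint with trigger $\phi_1$, and the output is $\rho$, the gate closes on the complement.

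For $P=\{1\}$ take the row $(s/\pi-3/4)\rho$, so that $\Gamma_k=k-1$.

For the second set put

$$\gamma(s)=\frac{1+\sin2s}2+\frac{1-\sin 2s}2\cdot\frac{s/\pi+1/4}h .$$

Then $\gamma\ge1/(4h)$, $\gamma(s_{k,-1})=1$ and $\gamma(s_{k,1})=k/h$. Add a register in $\mathbb C^N=\mathbb R^{2N}$ with the equation

$$N\gamma\dot\zeta_l=\dot\gamma\,(l\zeta_l+\mathrm i\pi\zeta_{l+1}),\quad 0\le l<N,\qquad \zeta_N:=\gamma\zeta_0,$$

and the constraints $\zeta_l=\rho$ with trigger $\phi_{-1}$. Differentiation shows that the active pieces are

$$\zeta_l=\rho\,\gamma^{l/N}\exp\!\big(\mathrm i\pi(\gamma^{1/N}-1)\big).$$

The row $\operatorname{Im}\zeta_0$ gives $\Gamma_k=-\sin\pi\tau$, where $\tau=(k/h)^{1/N}$. This vanishes exactly for $k\in P$. Otherwise let $q$ be an integer nearest to $\tau$. Then

$$1\le|k-hq^N|\le hN(\tau+1)^{N-1}|\tau-q|,$$

and $|\Gamma_k|\ge2|\tau-q|$ gives the required bound. ∎

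Fix finitely many testable sets. The *type* of $k$ is the list of those that contain $k$. Let $R_k$ be a matrix over $\mathbb Q[e]$ that depends only on the type of $k$. A *run* is a finite or infinite sequence of vectors $X_0,X_1,\dots$ such that

$$R_k\begin{pmatrix}X_{k-1}\\X_k\end{pmatrix}=0 . \tag{7}$$

**Proposition 5 (simulation).** *There is a network containing two constant registers $\alpha,\beta$, whose clocks and triggers together have the zero set $S$, with the following properties.*

*(a) Given a trajectory on $[0,T]$, put $X_0=\alpha(0)$ and let $X_k$ be the value of $\beta$ on $(s_{k,-2},s_{k,4})$. If $s_{k,1}\le T$, then (7) holds. If $s_{k,3}\le T$, then $\alpha=X_k$ on $(s_{k,2},s_{k+1,2})\cap[0,T]$.*

*(b) Every run $X_0,\dots,X_k$, $k\ge1$, arises from a trajectory on $[0,k\pi]$, and every infinite run from a trajectory on $[0,\infty)$. The registers other than $\alpha$ can be prescribed arbitrarily at the endpoints.*

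*(c) There is $b_0$, independent of $e$, such that if $X_k=O(k^a)$ with $a\ge0$, the trajectory in (b) can be chosen with $(\zeta,\mu)=O((1+s)^{a+b_0})$.*

**Proof.** Give $\alpha$ the clock $\phi_2$ and $\beta$ the clock $\phi_{-2}\phi_4$. Impose $\alpha=\beta$ with trigger $\phi_3$.

For each type and each row of its matrix, add a separate gate for each of the testable sets $P$. This gate closes on $P$ if $P$ belongs to the type, and on the complement of $P$ otherwise. With trigger $\phi_1$, require that the row applied to $(\alpha,\beta)$ equal the sum of the outputs of these gates.

At time $s_{k,1}$ we have $(\alpha,\beta)=(X_{k-1},X_k)$. For a row belonging to the type of $k$, all the outputs vanish, which gives (7). For a row of any other type, at least one output is arbitrary, so the row imposes nothing on $(\alpha,\beta)$. This proves (a). It also proves (b), because all registers other than $\alpha$ are idle at multiples of $\pi$.

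For (c), use scalar multiples of the polynomially bounded active pieces, and set all idle pieces after the first to zero. This bounds $\zeta$, and the register equations then bound $\dot\zeta$. The points of $S$ are uniformly separated. Hence the mean value theorem bounds $\Lambda\zeta/g$ in a neighbourhood of fixed size of each zero of $g$, and elsewhere $|g|$ is bounded below. Each step loses a fixed power of $1+s$, and $e$ affects only the constants. ∎

### 2.2 Fixed horizon

Put $\ell_0=(1,0,\dots,0)'$.

**Theorem 6.** *There are constant matrices $F,C,H_0,\dots,H_4$ over $\mathbb Q(\pi)$ and a number $c_0>0$ such that, for every $e\in\mathbb N$, system (1) on $[0,1]$ with*

$$H(t)=H_0+tH_1+t\cos(\pi/t)H_2+t\sin(\pi/t)H_3+eH_4$$

*has the following properties.*

1. *If $W_e$ is finite, then $\mathcal L(1)=\mathbb R^m$.*
2. *If $\sigma(1,\ell_0,u)<\infty$, then $\sigma(1,\ell_0,u)\ge\|u\|^2\ge c_02^a$ for every $a\in W_e$. In particular, $\ell_0\notin\mathcal L(1)$ if $W_e$ is infinite.*
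3. *The system is impulse observable at $t\in(0,1]$ if and only if $\pi/t\notin S$.*

**Remark 7.** Only the block $K$ in (4) depends on time. Multiplying it by $\exp(-1/t)$ does not change (5), so properties 1–3 also hold for a family with $H\in C^\infty[0,1]$. The time dependence can also be moved to $C$ by replacing the observations with the algebraic equations $0=H(t)x+f_2$. By (3), this only adds the new coordinates to $\mathcal L(1)$. The resulting DAE is square and has index one at the times described in property 3.

**Proof of Theorem 6.** *Step 1: a Diophantine system.* By a theorem of Matiyasevich (1974), every recursively enumerable relation has an existential definition over $\mathbb N$ by one polynomial equation and one equation $v=2^w$, in which the witness is unique whenever it exists. See also Matiyasevich (2010). Apply this to the relation $a\in W_e$. We obtain $j\ge3$ and an integer polynomial $\Pi$ such that

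$$\Pi(e,\nu)=0,\qquad \nu_3=2^{\nu_2},\qquad \nu\in\mathbb N^j \tag{8}$$

has exactly one solution with $\nu_1=a$ if $a\in W_e$, and none otherwise. Define

$$\Psi_0(\nu)=\Pi(e,\nu)^2+(\nu_32^{-\nu_2}-1)^2,\qquad \Psi(\nu)=\Psi_0(\nu)+2^{-|\nu|_1}.$$

Then

$$\Psi(\nu)=2^{-|\nu|_1}\ \text{ if (8) holds},\qquad \Psi(\nu)\ge(2\nu_3+2)^{-2}\ \text{ otherwise}. \tag{9}$$

The inequality is clear if $\Pi\ne0$. If $\nu_3\ne2^{\nu_2}$, then $|\nu_32^{-\nu_2}-1|$ is at least $1/2$ when $2^{\nu_2}\ge2\nu_3$, and at least $2^{-\nu_2}>1/(2\nu_3)$ in the remaining case.

*Step 2: counters.* Put $N=4j+4$ and

$$P_i=\{16^{j-i}q^N:q\ge1\}\quad(0\le i\le j),\qquad P_*=\{q^{N-1}:q\ge1\}.$$

Types will refer to these sets and to $\{1\}$, all of which are testable by Lemma 4. Write $k_q=16^jq^N$ for the elements of $P_0$, and put $k_0=1$.

Define counters $c^k\in\mathbb N^j$. Set $c^k=0$ if $k\le1$ or $k\in P_0$. For all other $k$ and for $1\le i\le j$, set

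$$c^k_i=\begin{cases}0,&k\in P_i,\\ c_i^{k-1}+1,&k\in P_*\setminus P_i,\\ c_i^{k-1},&\text{otherwise.}\end{cases}$$

Thus $c_i^k\le k$. The $q$-th *reading* is $\nu^q=\lfloor c^{k_q-1}/2\rfloor$, taken componentwise. We prove in the Appendix that every tuple is read within polynomially many cycles: there is a constant $B$ such that

$$\forall\nu\in\mathbb N^j\ \ \exists q\ge1:\qquad \nu^q=\nu,\qquad k_q\le B(1+|\nu|_1)^B. \tag{10}$$

To make the counters evolve linearly, fix $d\ge\max(2,2\deg\Pi)$ and write $c_i=2\nu_i+\iota_i$ with $\iota_i\in\{0,1\}$. Consider the functions $\varphi(\nu,\iota)$ of two scalar variables that are products of one factor from each of the lists

$$\{1,\iota\},\qquad\{1,\nu,\dots,\nu^d\},\qquad\{1,2^{-\nu},4^{-\nu}\}.$$

An increment replaces $\varphi$ by $(1-\iota)\varphi(\nu,1)+\iota\varphi(\nu+1,0)$, and a reset replaces it by $\varphi(0,0)$. Both are rational linear combinations of the same functions. Let $\chi(c)$ be the vector of all products $\prod_{i=1}^j\varphi_i(\nu_i,\iota_i)$. For $k\notin P_0\cup\{1\}$ we then have

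$$\chi(c^k)=M_k\chi(c^{k-1}),$$

where $M_k$ is rational and depends only on the type of $k$. Moreover $1\le|\chi(c^k)|=O(k^{jd})$, and there are vectors $\psi,\psi_0$ over $\mathbb Q[e]$ with

$$\langle\psi,\chi(c)\rangle=\Psi(\lfloor c/2\rfloor),\qquad \langle\psi_0,\chi(c)\rangle=\Psi_0(\lfloor c/2\rfloor).$$

*Step 3: the run.* Apply Proposition 5 to $X_k=(\lambda_k,Y_k)$ with $\lambda_k\in\mathbb R$. The relations (7) are $\lambda_k=\lambda_{k-1}$ for all $k$, together with

$$\begin{aligned}
&Y_1\in\mathbb R\chi(0)&&\text{for }k=1,\\
&\langle\psi,Y_{k-1}\rangle=\lambda_{k-1},\quad Y_k\in\mathbb R\chi(0)&&\text{for }k\in P_0,\\
&Y_k=M_kY_{k-1}&&\text{otherwise.}
\end{aligned}$$

For $k_{q-1}\le k<k_q$ the vector $Y_k$ is a fixed multiple of $\chi(c^k)$, and the relation at $k_q$ determines this multiple. Since $\Psi>0$, every $X_0$ starts exactly one infinite run:

$$Y_k=\frac{\lambda_0}{\Psi(\nu^q)}\,\chi(c^k),\qquad k_{q-1}\le k<k_q. \tag{11}$$

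If $W_e$ is finite, then (8) has finitely many solutions, so (9) gives $1/\Psi(\nu^q)=O(k_q^2)$. The ratios $k_q/k_{q-1}$ are bounded. Hence in this case $X_k=O(k^{jd+2})$.

*Step 4: change of time.* Let $D,G,K$ be the matrices of Lemma 3 for this network, with $\lambda$ as the first register coordinate. For an integer $b$, substitute

$$s=\pi/t-\pi,\qquad \tilde z=t^bz,\qquad \tilde u=t^bu .$$

The terminal time $t=1$ corresponds to $s=0$. Equations (5) on $[0,\infty)$ are equivalent to

$$\tilde z=D\tilde u,\qquad \frac{d\tilde z}{dt}=\Big(\frac btD-\frac\pi{t^2}G\Big)\tilde u,\qquad K\tilde u=0$$

on $(0,1]$. As $1/t=1+s/\pi$, these matrices lie over $\mathcal A$, and their degrees are at most some $d_1$ independent of $b$. Fix $b\ge jd+2+b_0+d_1$.

Linearize, and multiply by $t$ those equations (6) whose generator is $s$, $\cos s$ or $\sin s$. We have

$$ts=\pi-\pi t,\qquad t\cos s=-t\cos(\pi/t),\qquad t\sin s=-t\sin(\pi/t).$$

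The resulting system (4) therefore has the stated form, and property 3 follows from Lemma 3. Its adjoint input is

$$U=\big(t^b\omega\,(\zeta,\mu)\big)_{\deg\omega\le d_1}.$$

*Step 5: the two estimates.* Let $W_e$ be finite and $\ell\in\mathbb R^m$. The matrix $\Delta(0)$ is invertible. By Step 3 and Proposition 5, there is a trajectory with $\Delta(0)\zeta(0)=\ell$ and $(\zeta,\mu)=O((1+s)^{jd+2+b_0})$. By the choice of $b$, the function $U$ is bounded. Then $\tilde z$ is Lipschitz on $(0,1]$, extends to $[0,1]$, and satisfies $\tilde z(1)=\ell$. Lemma 2 gives property 1.

Now let $\sigma(1,\ell_0,U)<\infty$. Apply Lemmas 2 and 3 on compact $s$-intervals. They show that $U$ comes from a trajectory on $[0,\infty)$, and $\lambda_0=1$ because $\phi_2(0)=1$. Given $a\in W_e$, take the solution $\nu$ of (8) with $\nu_1=a$, and take $q$ from (10). By (9) and (11),

$$|Y_{k_q-1}|\ge2^{|\nu|_1}.$$

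The register $\alpha$ holds this vector on an $s$-interval of length $\pi$ contained in $[0,\pi k_q]$. On that interval $t\ge1/(k_q+1)$ and $|dt|=t^2ds/\pi$. Since $t^b\alpha$ is a component of $U$,

$$\|U\|^2\ge4^{|\nu|_1}(k_q+1)^{-2b-2}\ge c_02^{|\nu|_1}\ge c_02^a .$$

By (10), $c_0$ depends only on $B$ and $b$. Together with Lemma 2 this proves property 2. ∎

**Corollary 8.** *Consider systems (1) on $[0,1]$ with $C$ and $H$ of the form (2), all matrices over $\mathbb Q(\pi)$, and rational $\ell$.*

*(a) The problems "$\ell\in\mathcal L(1)$" and "$\mathcal L(1)=\mathbb R^m$" are $\Sigma^0_2$-complete. Neither can be decided with a halting oracle, nor by a computable sequence of guesses that is eventually correct.*

*(b) Even under the promise $\mathcal L(1)=\mathbb R^m$, no algorithm returns a finite upper bound for $\hat\sigma(1,\ell)$. None returns a rational $\varepsilon>0$ for which Zhuk's regularized estimate satisfies $\|\hat u_\varepsilon-\hat u\|\le\frac12\|\hat u\|$.*

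**Proof.** (a) The set $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete (Soare, 1987), so Theorem 6 gives hardness. For membership, we show that $\ell\in\mathcal L(1)$ if and only if there is $M\in\mathbb N$ such that

$$\langle\ell,Fx(1)\rangle^2\le M\Big(|Fx(0)|^2+\Big\|\frac{d(Fx)}{dt}-Cx\Big\|^2+\|Hx\|^2\Big) \tag{12}$$

for all vector polynomials $x$ with rational coefficients.

If $\sigma(1,\ell,u)<\infty$, then (12) follows from Definition 1 by taking $\eta=0$, scaling $x$, and using $|u(Hx)|\le\|u\|\|Hx\|$. Conversely, (12) extends by density to all $x\in\mathbb L_2$ with $d(Fx)/dt\in\mathbb L_2$. The Riesz theorem then gives

$$\langle\ell,Fx(1)\rangle=\langle z_0,x_0\rangle+\int_0^1\langle z,f\rangle dt+u(Hx)$$

with $z,u\in\mathbb L_2$, and this $u$ has finite error.

Both sides of (12) are uniformly computable reals, so the criterion is $\Sigma^0_2$. The last assertion of (a) follows from Post's theorem and Shoenfield's limit lemma (Soare, 1987).

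(b) Given a program, compute $e$ such that $W_e$ consists of its halting time if it halts and is empty otherwise. The system of Theorem 6 satisfies the promise. By property 2, any bound on $\hat\sigma(1,\ell_0)$ or on $\|\hat u\|$ bounds the halting time, and so decides whether the program halts.

The estimate $\hat u_\varepsilon$ minimizes the sum of the squared residuals of the two equations in (3), plus $\varepsilon$ times a quadratic cost that is at least $\|u\|^2$ (Zhuk, 2010, Section 2.2). Comparison with the zero element gives $\varepsilon\|\hat u_\varepsilon\|^2\le|F'\ell_0|^2=1$. A parameter with the stated accuracy would thus give the bound $\|\hat u\|\le2\varepsilon^{-1/2}$. ∎

### 2.3 Free horizon

In Theorem 6 the singular instants accumulate at $t=0$. When the horizon is free, entire coefficients suffice.

**Theorem 9.** *There are constant matrices $F,C,H_0,\dots,H_4$ over $\mathbb Q(\pi)$ such that, for every $e\in\mathbb N$, system (1) with*

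$$H(t)=H_0+tH_1+\cos t\,H_2+\sin t\,H_3+eH_4$$

*is impulse observable at every $t>0$ outside $S$ and has the following properties.*

1. *If $W_e\ne\varnothing$, then $\mathcal L(k\pi)=\mathbb R^m$ for all large integers $k$.*
2. *If $\mathcal L(T)=\mathbb R^m$ for some $T>0$, then $W_e$ has an element $a\le T$.*

*Hence the existence of such a horizon is undecidable. When one exists, the infimum of these horizons has no computable bound in $e$.*

**Proof.** Take $s=t$ and the counters of Step 2. Put $M_1=I$, and $M_k=\chi(0)\psi_0'$ for $k\in P_0$. Then

$$Z_k:=M_k\cdots M_1\chi(0)=\chi(c^k)\prod_{q\ge1:\,k_q\le k}\Psi_0(\nu^q).$$

If $W_e\ne\varnothing$, then $Z_k=0$ for all large $k$ by (10). Conversely, if $Z_k=0$, then some reading made by cycle $k$ solves (8), so $W_e$ has an element $a\le k$.

Apply Proposition 5 to the relations $X_{k-1}=M_k'X_k$. Add the constraint $\langle\chi(0),\alpha\rangle=0$ with trigger $s$, apply Lemma 3, and linearize. The added constraint says that

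$$0=\langle\chi(0),X_0\rangle=\langle Z_k,X_k\rangle .$$

If $Z_k=0$, every $X_k$ ends a run satisfying this constraint. Proposition 5(b) and Lemma 2 then give $\mathcal L(k\pi)=\mathbb R^m$.

Now let $T>0$ and $\ell\in\mathcal L(T)$. By Proposition 5(a):

- if $T\le s_{1,2}$, the $\alpha$-block of $\ell$ is orthogonal to $\chi(0)\ne0$;
- if $s_{k,1}\le T\le s_{k,4}$, its $\beta$-block is orthogonal to $Z_k$;
- if $s_{k,3}\le T\le s_{k+1,2}$, its $\alpha$-block is orthogonal to $Z_k$.

These cases cover all $T$. So $\mathcal L(T)=\mathbb R^m$ forces $Z_k=0$ for some $k$ with $k\le s_{k,1}\le T$, which gives property 2. The final assertions follow by choosing $e$ as in the proof of Corollary 8(b). ∎

The absence of a computable bound requires both the drift and the oscillation.

**Proposition 10.** *Suppose $\mathcal L(T)=\mathbb R^m$ for some $T>0$.*

*(a) If $C$ and $H$ are $\tau$-periodic, the same holds for some $T\le\tau$.*

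*(b) If $C$ and $H$ are polynomial and all data lie over $\mathbb Q(\pi)$, it holds for some $T$ below a bound computable from the data.*

**Proof.** In case (a), restrict a solution of (3) from $[0,T+\tau]$ to $[\tau,T+\tau]$ and shift it. This shows $\mathcal L(T+\tau)\subset\mathcal L(T)$. Case (b) is proved in the Appendix. ∎

## 3 Conclusion

GKD and the convergence of the regularized estimates hold for all continuous coefficients, but they cannot be made effective even on the class (2). On that class, minimax observability amounts to the existence of a constant in (12), and its $\exists\forall$ form cannot be simplified. Knowing that the system is observable does not make an error bound or a regularization parameter computable.

The dimension of our examples is that of an encoded universal Diophantine equation, and we have not tried to reduce it. We also leave open whether $\mathcal L(T)$ can be computed at a fixed horizon for polynomial coefficients. The Example shows that this involves exact zero tests for values of solutions of linear differential equations.

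## Appendix

*Proof of (10).* All constants here depend only on $j$. Put $\vartheta=2^{1/(j+1)}$, so that $\vartheta^N=16$.

We first show that the points $q(\vartheta,\dots,\vartheta^j)$ modulo $1$ meet any open cube of radius $\epsilon<1/2$ within any block of more than $B_0\epsilon^{-2j}$ consecutive integers $q$.

Let $0\ne h\in\mathbb Z^j$, and let $h_0$ be an integer nearest to $\sum_ih_i\vartheta^i$. Since $X^{j+1}-2$ is irreducible, $\sum_ih_i\vartheta^i-h_0$ is a nonzero algebraic integer. Its images under the other $j$ embeddings of $\mathbb Q(\vartheta)$ are $O(|h|)$. Its norm has modulus at least $1$, so its own modulus is at least a constant times $|h|^{-j}$. Therefore the geometric sum of $\exp(2\pi\mathrm iq\sum_ih_i\vartheta^i)$ over any block is $O(|h|^j)$.

Take a rescaled smooth bump function with integral $1$, supported in the cube. Its Fourier coefficients are $O((1+\epsilon|h|)^{-2j-1})$. Its sum over the block differs from the length of the block by

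$$O\Big(\sum_{h\ne0}|h|^j(1+\epsilon|h|)^{-2j-1}\Big)=O(\epsilon^{-2j}).$$

For a longer block the sum is positive, which proves the assertion.

Now let $q\ge2$ and put

$$\tau=\vartheta^jq,\qquad \tau_i=\vartheta^{j-i}\lfloor\vartheta^iq\rfloor=\tau-\vartheta^{j-i}\{\vartheta^iq\},\qquad 1\le i\le j.$$

Then $k_q=\tau^N$ and $\tau-\vartheta^j<\tau_i<\tau$. Thus $\tau_i^N$ is the last element of $P_i$ before $k_q$, and it exceeds $k_{q-1}$. With $\delta=1/(N-1)$, it follows that $c_i^{k_q-1}$ is the number of integers in the open interval $(\tau_i^{1+\delta},\tau^{1+\delta})$.

For $M\le q\le M+\sqrt M$, the mean value theorem gives the length of this interval as

$$L_i=B_iM^\delta\{\vartheta^iq\}+O(M^{\delta-1/2}),\qquad B_i=(1+\delta)\vartheta^{j-i+j\delta}\in[1,4].$$

Given $\nu$, take $M=\max\big(M_0,(2|\nu|_1+1)^{N-1}\big)$ with a large constant $M_0$. Consider the cube of radius $\epsilon=M^{-\delta}/16$ whose centre has coordinates $(2\nu_i+\frac12)/(B_iM^\delta)$. It lies in $(0,1)^j$. Since $2j\delta<1/2$, we have $B_0\epsilon^{-2j}=o(\sqrt M)$, so some $q\in[M,M+\sqrt M]$ gives a point of this cube. For this $q$,

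$$|L_i-2\nu_i-\tfrac12|\le\tfrac14+O(M^{\delta-1/2})<\tfrac12 .$$

An open interval of length strictly between $2\nu_i$ and $2\nu_i+1$ contains $2\nu_i$ or $2\nu_i+1$ integers. Hence $\nu^q=\nu$, and $k_q\le16^j(2M)^N$ gives (10). ∎

*Proof of Proposition 10(b).* We use the classical structure algorithm (Silverman, 1969) over the field of rational functions. After constant changes of coordinates, (3) reads

$$\dot z=Az+Bu,\qquad 0=\Lambda z+Du,\qquad z\in\mathbb R^r,\quad r=\operatorname{rank}F,$$

where $u$ now includes the algebraic components of the adjoint state. We have $\mathcal L(T)=\mathbb R^m$ exactly when the space $\mathcal Z(T)$ of attainable values $z(T)$ has dimension $r$.

Gaussian elimination on $D$ determines part of $u$ and leaves a system with $D=0$. If then $\Lambda\ne0$, a rational change of $z$ turns $\Lambda z=0$ into the vanishing of some coordinates. Their differential equations become algebraic constraints, and we obtain a system of the same form with a smaller state. After at most $r$ reductions we reach an unconstrained system

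$$\dot{\bar z}=\bar A\bar z+\bar B\bar u,\qquad z=V(t)\bar z .$$

Compute $T_*>0$ beyond all real zeros and poles of the finitely many nonzero rational functions involved, including the determinants of the transformations. On $[T_*,\infty)$ all transformations are then invertible and $V$ is injective.

Let $\Phi$ be the transition matrix of $\bar A$. For $T>T_*$, the space $\mathcal Z(T)$ is the image under $V(T)\Phi(T,T_*)$ of

$$\{\bar z:V(T_*)\bar z\in\mathcal Z(T_*)\}+\sum_{T_*\le t\le T}\operatorname{im}\Phi(T_*,t)\bar B(t).$$

By analyticity this subspace does not depend on $T$. Hence $\dim\mathcal Z(T)$ is constant for $T>T_*$, and $T_*+1$ is the required bound. ∎

## References

Adamczewski, B. and Konieczny, J. (2022). Bracket words: a generalisation of Sturmian words arising from generalised polynomials. arXiv:2203.10814.

Bell, P., Halava, V., Harju, T., Karhumäki, J., and Potapov, I. (2008). Matrix equations and Hilbert's tenth problem. *Internat. J. Algebra Comput.*, 18(8):1231–1241.

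Blondel, V. D. and Tsitsiklis, J. N. (2000). A survey of computational complexity results in systems and control. *Automatica*, 36(9):1249–1274.

Boche, H., Pohl, V., Poor, H. V., and Fitzek, F. H. P. (2026). Singular linear differential-algebraic equations with constant coefficients necessarily admit non-computable solutions. arXiv:2610.28188.

Campbell, S. L. and Terrell, W. J. (1991). Observability of linear time-varying descriptor systems. *SIAM J. Matrix Anal. Appl.*, 12(3):484–496.

Denef, J. and Lipshitz, L. (1989). Decision problems for differential equations. *J. Symbolic Logic*, 54(3):941–950.

Ilchmann, A. and Mehrmann, V. (2005). A behavioral approach to time-varying linear systems. Part 2: Descriptor systems. *SIAM J. Control Optim.*, 44(5):1748–1765.

Matiyasevich, Yu. V. (1974). Existence of noneffectivizable estimates in the theory of exponential Diophantine equations. *Zap. Nauchn. Sem. LOMI*, 40:77–93. English translation: *J. Soviet Math.*, 8:299–311, 1977.

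Matiyasevich, Yu. V. (2010). Towards finite-fold Diophantine representations. *J. Math. Sci.*, 171(6):745–752.

Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, 33(4):514–520.

Silverman, L. M. (1969). Inversion of multivariable linear systems. *IEEE Trans. Automat. Control*, 14(3):270–276.

Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer, Berlin.

Zhuk, S. (2010). Minimax state estimation for linear continuous differential-algebraic equations. arXiv:1005.3290.

Zhuk, S. and Petreczky, M. (2017). Minimax observers for linear differential-algebraic equations. *IEEE Trans. Automat. Control*, 62(8):4101–4108. arXiv:1608.08039.
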